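# Proving Convergence of Max-Min Policy Training in Ride-Hailing via a Two-Agent Comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The JDRL algorithm of Sun et al. trains ride-hailing policies by selecting the driver with the lowest sampled income and then taking a policy gradient step. Its convergence theorem rests on the theory of weakly convex functions and on a tail bound for the selection step. We give a simpler proof, which compares the selected agent with a single witness agent that is fixed before the samples are drawn. Two Taylor inequalities replace the convex analysis, and one expectation replaces the tail bound. We also show that the theorem is false as printed, because it omits both the number of agents and the fluctuations caused by gradient noise. We prove the corrected theorem in expectation and with high probability, keeping the original constants in its two optimization terms. The printed statement follows verbatim when there are fewer than $(2/\delta)^4$ agents and sufficiently many epochs.

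**KEYWORDS:** Max-Min Fairness; Policy Gradient; Moreau Envelope; Convergence Analysis

## 1 INTRODUCTION

A ride-hailing platform has to weigh its total revenue against the income of its worst-paid drivers. Sun et al. [1] express this trade-off as a max-min problem and solve it with a multi-agent reinforcement learning algorithm called JDRL. Their main theorem [1, Theorem 2] bounds the average squared gradient of a Moreau envelope along the training trajectory.

The shortest route we know to such a bound is that of Davis and Drusvyatskiy [2], adapted to max-min problems by Jin et al. [3] and followed in [1]. It shows that the objective is weakly convex, deduces quadratic growth of the proximal subproblem, and combines this with an approximate subgradient inequality. To apply it to JDRL, one must also show that the selected agent is nearly the worst-off one.

We keep the descent step of [2] and bypass these intermediate facts. There are finitely many agents, so optimality of the proximal point in a given direction is certified by one of them. It is enough to compare the selected agent with this witness. The witness depends only on the current policy, so its sampling error averages to zero.

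A separate difficulty is the statement itself, which has counterexamples and therefore cannot be proved literally. Our contributions are as follows.

- We prove the convergence bound from one elementary lemma. Beyond calculus and basic probability, we use only Hoeffding's lemma.
- We derive a high-probability bound from the same one-step inequality, with no tail assumption on the gradient noise.
- We give two counterexamples to the printed statement, one for each correction that we make.

Sections 2 and 3 fix the setting and the claim. Section 4 gives our results, and Section 5 explains why the corrections are needed. Section 6 reviews earlier work, Section 7 concludes, and the appendices contain the proofs.

## 2 PRELIMINARIES

There are $N$ agents, whose joint policy has parameter $\theta\in\mathbb R^d$. In one episode, agent $i$ earns an income in $[0,R_{\max}]$ with mean $J^i(\theta)$. Given $\lambda\in[0,1]$, the problem in [1, Equation (1)] is to minimize

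$$\Phi(\theta)=\max_{1\le i\le N}f_i(\theta),\qquad f_i=-(1-\lambda)J^i-\lambda\sum_{n=1}^N J^n .$$

Thus $\Phi$ takes values in $[-D,0]$, where $D=(1-\lambda+\lambda N)R_{\max}$.

**Definition 1 (Training process).** The initial point $\theta_1$ is fixed. In epoch $k=1,\dots,K$, the algorithm runs $M$ independent episodes under $\theta_k$ and computes each agent's average income $\hat J^i$. It selects $\xi_k\in\arg\min_i\hat J^i$ and sets
$$\theta_{k+1}=\theta_k-\eta g_k,\qquad \eta=\gamma/\sqrt K,$$
where $\gamma>0$ and $g_k$ estimates $\nabla f_{\xi_k}(\theta_k)$. We write $\mathbb E_k$ for expectation given the history before epoch $k$.

**Definition 2 (Moreau envelope).** For $l>0$, let
$$\Psi(\theta)=\Phi_{1/2l}(\theta)=\min_z\big\{\Phi(z)+l\|\theta-z\|^2\big\}.$$
A minimizer is called a *proximal point* of $\theta$.

## 3 FORMULATION

We use the two assumptions of [1], with $l,L,R_{\max}>0$.

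**Assumption 1.** Each $f_i$ is $L$-Lipschitz and has an $l$-Lipschitz gradient.

**Assumption 2.** Given the history and $\xi_k$, the vector $g_k$ has mean $\nabla f_{\xi_k}(\theta_k)$ and variance at most $\sigma^2$.

The condition on the mean is implicit in [1], whose Appendix B replaces the estimator by the selected agent's exact gradient when taking expectations. Section 5.2 covers the case in which it fails.

Proximal points exist because $\Phi$ is bounded and continuous. The envelope $\Psi$ is continuously differentiable. This classical fact is presupposed by the theorem, and Appendix C verifies it. Put $\Delta=\Psi(\theta_1)-\inf\Psi$ and

$$S=\frac1K\sum_{k=1}^K\|\nabla\Psi(\theta_k)\|^2,\qquad 
A=\frac{2(\Delta+l\gamma^2L^2)}{\gamma\sqrt K}+\frac{2l\gamma\sigma^2}{\sqrt K}.$$

In this notation, [1, Theorem 2] claims that for every $\delta\in(0,1)$,

$$\Pr\big[S\le A+4l\epsilon_\delta\big]\ge1-\delta,\qquad \epsilon_\delta=R_{\max}\sqrt{\frac{2\ln(2/\delta)}{M}}. \tag{1}$$

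The argument in [1] averages over the gradient noise and treats every selection as $\epsilon_\delta$-accurate. What it supports is therefore $\mathbb E S\le A+4l\epsilon_\delta$ under that accuracy hypothesis.

## 4 SOLUTION METHOD

### 4.1 Proof Overview

Let $p$ be a proximal point of $\theta_k$. Moving from $p$ towards $\theta_k$ lowers the quadratic penalty in Definition 2. Some agent $j$ who is worst off at $p$ must therefore have a loss that rises at least as fast. This agent is the witness.

The selected agent's loss is at most the witness's at $p$. Up to sampling error, it is at least the witness's at $\theta_k$. Hence it also rises from $p$ to $\theta_k$, which is the direction of $\nabla\Psi(\theta_k)$. Smoothness turns this into a lower bound on $\langle\nabla f_{\xi_k},\nabla\Psi\rangle$, and the usual telescoping sum finishes the proof.

### 4.2 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $\epsilon=R_{\max}\sqrt{\ln N/(2M)}$. For all $K,M,N\ge1$ and $\gamma>0$,*
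$$\mathbb E S\le A+4l\epsilon. \tag{2}$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$S\le\Big(\sqrt{A+4l\epsilon}+\sqrt H\Big)^2,\qquad H=\frac{2D\ln(1/\delta)}{\gamma\sqrt K}. \tag{3}$$
*Both bounds also hold with any other $\epsilon\ge0$ for which $f_{\xi_k}(\theta_k)\ge\Phi(\theta_k)-\epsilon$ almost surely in every epoch.*

The proof is in Appendix A. Taking $\epsilon=\epsilon_\delta$ in the last sentence recovers the conditional result of [1] with identical constants. The first part needs no accuracy hypothesis, and it relates to the printed claim as follows.

**Corollary 1.** *If $N\le(2/\delta)^4$, then $\mathbb ES\le A+4l\epsilon_\delta$ for all $K$ and $M$. If $N<(2/\delta)^4$, then claim (1) holds verbatim for all sufficiently large $K$. For arbitrary $N$, both conclusions hold with $\ln(2N/\delta)$ in place of $\ln(2/\delta)$.*

The condition on $N$ is mild. At $\delta=0.05$ it allows any number of agents below 2.56 million, whereas the experiments in [1] use 500.

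## 5 COUNTEREXAMPLES

### 5.1 The Printed Statement

Bound (3) differs from claim (1) in its dependence on $N$ and in the term $H$. Neither can simply be dropped.

**Theorem 2.** *Claim (1) fails in each of the following ways, in games with one time slot that satisfy Assumptions 1 and 2 and use the gradient estimator of [1] with exact critics.*

*(i) For any $\delta$ and $\gamma$, and all sufficiently large $K$ and $M$, there are games in which $\Pr[S>A+4l\epsilon_\delta]\to1$ as $N\to\infty$.*

*(ii) For $N=1$ and $K=2$, there are $\delta$, $\gamma$, $M$ and a game with $\Pr[S>A+4l\epsilon_\delta]>\delta$.*

Appendix B gives the constructions. In the first, the worst-off driver is overlooked because some other driver is unlucky in every sampled episode. In the second, the selection is exact and gradient noise alone causes the failure.

### 5.2 Biased Gradient Estimates

Inexact critics can bias $g_k$, and so can reusing the episodes that selected $\xi_k$. Unbiasedness for each *fixed* agent is no substitute for Assumption 2. Indeed, take two exchangeable agents, break ties uniformly, and estimate $\nabla f_i$ by $2\cdot\mathbf 1\{\xi_k\ne i\}\nabla f_i$. Each estimate is unbiased with variance at most $L^2$, yet the policy never moves.

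Our proof covers biased estimates at the cost of one extra term.

**Corollary 2.** *Replace Assumption 2 by $\mathbb E_k\|g_k-\nabla f_{\xi_k}(\theta_k)\|^2\le\beta^2$. Then Theorem 1 holds with $A$ replaced by*
$$\frac{2\big(\Delta+l\gamma^2(L+\beta)^2\big)}{\gamma\sqrt K}+2L\beta .$$

If each fixed agent's estimate has mean squared error at most $\sigma^2$, summing over agents shows that $\beta^2=N\sigma^2$ is admissible, however the episodes are reused.

## 6 RELATED WORK

Davis and Drusvyatskiy [2] introduced the Moreau envelope as a potential for the stochastic subgradient method on weakly convex functions. Inequality (4) below and the telescoping step are theirs. Jin et al. [3] allowed an approximate max-oracle, and Sun et al. [1] applied that analysis to sampled incomes. Li and Pan [4] and Liu [5] recently showed that the rate of [2] is optimal for general weakly convex functions in suitable parameter regimes. Table 1 compares the ingredients of the upper-bound proofs.

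**Table 1: Ingredients of the convergence proofs.**

| Ingredient | [2] | [3] | [1] | This paper |
|---|---|---|---|---|
| Weak convexity of the objective | used | used | used | not used |
| Quadratic growth at the proximal point, or subgradient monotonicity | used | used | used | not used |
| Control of the selection error | no selection | assumed | tail bound | one expectation |

The closest antecedent of our Lemma 1 is the hypomonotonicity inequality for subgradients [2, Equation (2.2) and Lemma 2.4]. Our lemma is an elementary counterpart for finite maxima that applies to every agent, whether worst off or not. The witness comes from the classical first-order condition for minimax problems [6]. The argument of [2] is already short, and it covers all weakly convex functions. Ours needs fewer intermediate facts because it exploits the finite set of agents.

The probabilistic tools are also classical. We bound an expected maximum by the standard exponential-moment method [7, 8], and our tail argument is in the spirit of Khas'minskii's lemma [9]. Sadiev et al. [10] showed that, under bounded variance alone, plain stochastic gradient descent does not in general achieve logarithmic dependence on $1/\delta$. Bound (3) avoids that obstruction because incomes are bounded.

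## 7 CONCLUSIONS

The convergence of JDRL follows from comparing the selected agent with one witness agent. This comparison gives a single drift inequality, which yields both an expectation bound and a high-probability bound. The guarantee printed in [1] is false in general, but it holds verbatim in the range given by Corollary 1.

## A PROOF OF THEOREM 1

Let $p$ be a proximal point of $\theta$, and put $u=\theta-p$. Using $p$ as a candidate in the minimum that defines $\Psi(\theta+h)$ gives

$$\Psi(\theta+h)\le\Psi(\theta)+\langle 2lu,h\rangle+l\|h\|^2\qquad\text{for all }h. \tag{4}$$

Equality holds at $h=0$, so $\nabla\Psi(\theta)=2lu$.

**Lemma 1 (Witness).** *For every $\theta$ there is an agent $j$ such that every agent $i$ satisfies*
$$\langle\nabla f_i(\theta),\nabla\Psi(\theta)\rangle\ge\tfrac12\|\nabla\Psi(\theta)\|^2-2l\big(f_j(\theta)-f_i(\theta)\big).$$

*Proof.* The maximum of the $N$ differentiable functions $t\mapsto f_n(p+tu)+l(1-t)^2\|u\|^2$ is smallest at $t=0$. One of the functions that attain the maximum there has a nonnegative derivative, since otherwise the maximum would decrease for small $t>0$. So some $j$ satisfies
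$$f_j(p)=\Phi(p),\qquad\langle\nabla f_j(p),u\rangle\ge2l\|u\|^2.$$
We apply, in turn, smoothness of $f_i$, the inequality $f_i(p)\le f_j(p)$, smoothness of $f_j$, and the derivative bound:
$$\begin{aligned}
\langle\nabla f_i(\theta),u\rangle
&\ge f_i(\theta)-f_i(p)-\tfrac l2\|u\|^2\\
&\ge f_i(\theta)-f_j(p)-\tfrac l2\|u\|^2\\
&\ge f_i(\theta)-f_j(\theta)+\langle\nabla f_j(p),u\rangle-l\|u\|^2\\
&\ge f_i(\theta)-f_j(\theta)+l\|u\|^2 .
\end{aligned}$$
Multiplying by $2l$ proves the lemma. ∎

### A.1 The Bound in Expectation

Let $j$ be the smallest index that satisfies Lemma 1 at $\theta_k$, and put $X_i=J^i(\theta_k)-\hat J^i$. Since $j$ is determined before the epoch, $\mathbb E_kX_j=0$. Since $\hat J^{\xi_k}\le\hat J^j$,

$$\mathbb E_k\big[f_j(\theta_k)-f_{\xi_k}(\theta_k)\big]\le(1-\lambda)\,\mathbb E_k[X_{\xi_k}-X_j]\le(1-\lambda)\,\mathbb E_k\max_iX_i\le\epsilon. \tag{5}$$

For the last step, recall Hoeffding's lemma [7]: a centered variable $Y$ with range of length $R$ satisfies $\mathbb Ee^{\tau Y}\le e^{\tau^2R^2/8}$. With Jensen's inequality and independence of the episodes, it gives
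$$\mathbb E_k\max_iX_i\le\frac1\tau\ln\sum_i\mathbb E_ke^{\tau X_i}\le\frac{\ln N}\tau+\frac{\tau R_{\max}^2}{8M},$$
whose infimum over $\tau>0$ is $\epsilon$. Under the alternative hypothesis in the theorem's last sentence, the left side of (5) is at most $\epsilon$ simply because $f_j\le\Phi$.

Now take $h=-\eta g_k$ in (4) and apply $\mathbb E_k$. By Assumptions 1 and 2, we may replace $g_k$ by $\nabla f_{\xi_k}(\theta_k)$ in the linear term, and $\mathbb E_k\|g_k\|^2\le L^2+\sigma^2$. Lemma 1 and (5) then give

$$\mathbb E_kW_{k+1}\le W_k-a_k+c, \tag{6}$$

where
$$W_k=\Psi(\theta_k)-\inf\Psi\in[0,D],\qquad a_k=\tfrac\eta2\|\nabla\Psi(\theta_k)\|^2,\qquad c=2l\eta\epsilon+l\eta^2(L^2+\sigma^2).$$
Summing over $k$ yields $\mathbb E\sum_ka_k\le Q$, where $Q=\Delta+Kc$. This is (2), because
$$\sum_ka_k=\frac{\eta K}2S,\qquad Q=\frac{\eta K}2(A+4l\epsilon).$$

### A.2 The Bound with High Probability

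Fix $b>0$. From (6), $1+x\le e^x$ and $0\le W_k\le D$, we obtain
$$\mathbb E_k[b+W_{k+1}]\le(b+W_k)\exp\Big(\frac cb-\frac{a_k}{b+D}\Big).$$
Since $a_k$ is determined before epoch $k$, the sequence $(b+W_k)\exp\sum_{m<k}\big(\frac{a_m}{b+D}-\frac cb\big)$ is a supermartingale. It starts at $b+\Delta$, and $W_{K+1}\ge0$, so
$$\mathbb E\exp\frac{\sum_ka_k}{b+D}\le\Big(1+\frac\Delta b\Big)e^{Kc/b}\le e^{Q/b}.$$
Choose $b=\sqrt{DQ/\ln(1/\delta)}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_ka_k\le(b+D)\Big(\frac Qb+\ln\frac1\delta\Big)=\Big(\sqrt Q+\sqrt{D\ln(1/\delta)}\Big)^2.$$
Dividing by $\eta K/2$ gives (3). ∎

### A.3 The Corollaries

For Corollary 1, note that $\epsilon\le\epsilon_\delta$ exactly when $N\le(2/\delta)^4$, and likewise with strict inequalities. Bound (3) implies (1) as soon as
$$H+2\sqrt{H(A+4l\epsilon)}\le4l(\epsilon_\delta-\epsilon),$$
and the left side tends to zero as $K\to\infty$. The last assertion follows in the same way from $N<(2N/\delta)^4$.

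For Corollary 2, the formula $\Psi(\theta)=\min_v\{\Phi(\theta-v)+l\|v\|^2\}$ shows that $\Psi$ is $L$-Lipschitz. Replacing $g_k$ by $\nabla f_{\xi_k}(\theta_k)$ in the linear term therefore costs at most $\eta L\beta$. Also $\mathbb E_k\|g_k\|^2\le(L+\beta)^2$. So (6) holds with $c=2l\eta\epsilon+\eta L\beta+l\eta^2(L+\beta)^2$, and the rest is unchanged. ∎

## B PROOF OF THEOREM 2

In both games, $\theta\in\mathbb R$, $\theta_1=0$, $\lambda=0$ and $R_{\max}=1$. Let $s(x)=1/(1+e^{-x})$. With one time slot and exact critics, the estimator $-g_k$ of [1] is the average, over $M$ episodes, of the policy's score times the selected agent's advantage. That advantage is her income minus its conditional mean given the initial state.

**(i)** Driver 1 chooses between orders priced $1/8$ and $3/8$, taking the latter with probability $s(\theta)$. Each other driver independently has an order of price 1 in the initial state with probability $1/2$. She serves it if it is present and otherwise earns nothing.

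Then $\Phi(\theta)=-1/8-s(\theta)/4$ for every $N$, and we may take $l=L=\sigma=1$. Assumption 2 holds if the gradient uses fresh episodes, and the argument below is the same if episodes are reused. At a proximal point $p$ of $0$, first-order optimality gives $\Psi'(0)=-2lp=\Phi'(p)\ne0$. For all large $K$ and $M$, we therefore have $A+4l\epsilon_\delta<\Psi'(0)^2$, independently of $N$.

With probability at least $1-K(1-2^{-M})^{N-1}$, every epoch has a driver $i\ge2$ with $\hat J^i=0$. On this event driver 1 is never selected, because $\hat J^1\ge1/8$. Every other driver has zero advantage, because the initial state determines her income. Hence $\theta_k=0$ for all $k$, and $S=\Psi'(0)^2$. The probability of the event tends to 1 as $N\to\infty$.

**(ii)** A single driver draws independent bits
$$r\sim\mathrm{Bernoulli}\Big(\frac{2+\cos\theta}4\Big),\qquad y\sim\mathrm{Bernoulli}\big(s(\sqrt M\theta)\big).$$
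If $r=1$, she serves one of two orders of price 1. If $r=0$, she repositions to one of two grids. In either case $y$ decides which.

Then $\Phi(\theta)=-(2+\cos\theta)/4$ for every $M$, so $l=L=1/4$ and $\Delta=0$. The scores of $r$ and $y$ are independent and centered, with second moments at most $1$ and $M/4$. The advantage is at most 1 in absolute value. Thus the estimator has variance at most $(1+M/4)/M$, and Assumption 2 holds with $\sigma^2=2$.

Since $\Psi(\pi)>\Psi(0)$, there are $\kappa>0$ and an open interval $I$ on which $(\Psi')^2>2\kappa$. Take $K=2$, and choose $\gamma$ so small that $A<\kappa/2$. The first update is
$$\theta_2=\frac\eta{\sqrt M}\sum_{m=1}^M\Big(y_m-\frac12\Big)\Big(r_m-\frac34\Big).$$
By the central limit theorem, $\theta_2$ converges in law to a centered normal variable of variance $3\eta^2/64$. Hence $\Pr[\theta_2\in I]\to q>0$.

Set $\delta=q/2$, and take $M$ so large that $4l\epsilon_\delta<\kappa/2$ and $\Pr[\theta_2\in I]>\delta$. Whenever $\theta_2\in I$, we have $S>\kappa>A+4l\epsilon_\delta$. ∎

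## C DIFFERENTIABILITY OF THE ENVELOPE

Let $p,p'$ be proximal points of $\theta,\theta'$, and put $w=2l(\theta-p)$, $w'=2l(\theta'-p')$ and $h=\theta'-\theta$. The first step in the proof of Lemma 1 works in any direction and does not use differentiability of $\Psi$. In the direction $p'-p$, it gives an agent $j$ with $f_j(p)=\Phi(p)$ and $\langle\nabla f_j(p)-w,p'-p\rangle\ge0$. By smoothness,
$$\Phi(p')\ge f_j(p')\ge\Phi(p)+\langle w,p'-p\rangle-\tfrac l2\|p'-p\|^2.$$
Adding the same inequality with the two points exchanged gives $\|p'-p\|^2\le2\langle h,p'-p\rangle$. Thus $\|p'-p\|\le2\|h\|$ and $\|w'-w\|\le6l\|h\|$. Finally, (4) at $\theta'$ and at $\theta$ gives
$$\langle w',h\rangle-l\|h\|^2\le\Psi(\theta')-\Psi(\theta)\le\langle w,h\rangle+l\|h\|^2.$$
Hence $\Psi$ is differentiable at $\theta$ with gradient $w$, and this gradient is continuous. ∎
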